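# Manifold stability of mean shape from a single descent direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

On Kendall's shape spaces, intrinsic and Ziezold sample means are regular as soon as one sample shape is regular. A full Procrustes mean is regular if, in addition, some regular sample shape is not orthogonal to it. We give a simpler proof of this theorem of Huckemann (2011). After sign changes in the data, increasing one zero entry of a singular shape lowers the Fréchet function. This treats the three means at once, and the only calculus needed is the sign of one scalar derivative. We then carry the argument over to population means on these spaces, with the corresponding side condition in the Procrustes case, and conclude with a comparison to earlier proofs.

## 1 Three Types of Means on Kendall's Shape Space

Let $S^k_m$ be the unit sphere of real $m\times(k-1)$ matrices, $m\ge 2$, with inner product $\langle p,x\rangle=\operatorname{tr}(px^T)$. Rotations act on these *pre-shapes* by left multiplication, and Kendall's shape space is

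$$\Sigma^k_m=S^k_m/SO(m)=\{[x]:x\in S^k_m\},\qquad [x]=\{gx:g\in SO(m)\}$$

(Kendall et al. (1999)). Put

$$\gamma(p,x):=\max_{g\in SO(m)}\langle p,gx\rangle ,$$

and say that $x$ is in *optimal position* to $p$ if $\langle p,x\rangle=\gamma(p,x)$. The function $\gamma$ is continuous and depends only on the two shapes. Its values lie in $[0,1]$, where the lower bound holds because the diagonal matrices in $SO(m)$ sum to zero.

Each of the three usual squared distances between $[p]$ and $[x]$ has the form $h(\gamma(p,x))$, with $h$ as in Table 1.

| | intrinsic | Ziezold | full Procrustes |
|---|---|---|---|
| $h(c)$ | $(\arccos c)^2$ | $2-2c$ | $1-c^2$ |
| $h'(c)$ | $-2\theta/\sin\theta$, where $\theta=\arccos c$ | $-2$ | $-2c$ |

*Table 1: The three squared distances and their derivatives. In the intrinsic case $h'(1)=-2$.*

The corresponding *sample means* of $X_1,\dots,X_n\in S^k_m$ are the shapes $[p]$ minimizing the Fréchet function

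$$F(p)=\sum_{j=1}^n h\big(\gamma(p,X_j)\big).$$

We use only the following from Table 1:

$$h\in C^1[0,1]\ \text{ and }\ h'<0,\ \text{ except that } h'(0)=0 \text{ in the Procrustes case.}\tag{1}$$

## 2 Manifold Stability and Its Known Proofs

A pre-shape $x$, and likewise its shape, is *regular* if no rotation other than the identity fixes $x$, and *singular* otherwise. A rotation fixes $x$ exactly when it fixes the column space of $x$ pointwise. Hence

$$x\text{ is regular}\iff \operatorname{rank}x\ge m-1 .$$

The regular shapes form the manifold part of $\Sigma^k_m$. Central limit theorems such as that of Bhattacharya and Patrangenaru (2005) need a chart around the mean, so two-sample tests call for the following property (Huckemann (2011, 2012)).

**Definition.** A type of mean is *manifold stable* if all means of that type are regular whenever the regular shapes carry positive mass.

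For samples, the shortest proof known to us is the original one (Huckemann (2011, Theorem 3.1)). It derives a vector-valued stationarity equation on the sphere for each of the three means. It applies each equation to two different optimal positionings of the sample, and then recovers a data point from its summand to reach a contradiction.

Later proofs treat population means on general quotients, and they also go through stationarity. Huckemann (2012) covers intrinsic and Ziezold means, using the slice theorem and a measurable horizontal lift, when the singular mass sits on countably many points. Van et al. (2025) remove this restriction for intrinsic means, using a measurable selection theorem and results of Le and Barden (2014).

The proof below uses no stationarity equation. It writes down a better shape.

## 3 Manifold Stability for Samples

**Theorem 3.1.** *Suppose that at least one of $X_1,\dots,X_n\in S^k_m$ is regular. Then every intrinsic and every Ziezold sample mean is regular. A full Procrustes sample mean $[p]$ is regular if $m=2$, or if $\gamma(p,X_j)\neq0$ for some regular $X_j$. The same holds for local minimizers of $F$.*

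**Proof.** For $m=2$ every shape is regular. Otherwise, suppose that the minimizer $p$ is singular, and rotate it so that its last two rows vanish. Put every $X_j$ in optimal position to $p$ and write $c_j=\langle p,X_j\rangle$. By the hypothesis and (1), we may number the sample so that $X_1$ is regular and $h'(c_1)<0$.

Having rank at least $m-1$, the matrix $X_1$ has a non-zero entry in its last two rows. Let $v$ be the matrix with $1$ in that place and $0$ elsewhere, and let $a_j=\langle v,X_j\rangle$. Negating the last two rows of $X_j$ is a rotation that preserves $c_j$ and changes the sign of $a_j$. So we may assume that all $a_j\ge0$, and then $a_1>0$.

Since $v\perp p$, the matrix $p_t=p\cos t+v\sin t$ is a pre-shape. For $0\le t\le\pi/2$ we have $\gamma(p_t,X_j)\ge\langle p_t,X_j\rangle=c_j\cos t+a_j\sin t\ge0$. As $h$ is decreasing,

$$F(p_t)\;\le\;\sum_{j=1}^n h(c_j\cos t+a_j\sin t)\;=\;F(p)+t\sum_{j=1}^n h'(c_j)\,a_j+o(t)\qquad(t\downarrow0).$$

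No term $h'(c_j)a_j$ is positive, and the first is negative. Thus $F(p_t)<F(p)$ for all small $t>0$, a contradiction. $\square$

**Remark 3.2.** For $m=3$ a singular shape is collinear. The proof gives some of the data a half-turn about this line, so that one chosen transverse coordinate is non-negative throughout the sample. It then bends the line towards that side.

## 4 The Procrustes Side Condition and Population Means

The side condition for full Procrustes means entered only through $h'(0)=0$. It cannot be dropped, as the following example from Huckemann (2012) shows.

**Example 4.1.** In $S^4_3$ consider the sample $x,x,y$ with

$$x=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad y=\frac1{\sqrt2}\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix}.$$

Here $x$ is singular and $y$ is regular. They occupy disjoint columns, so every rotation of $x$ is orthogonal to every rotation of $y$. Bessel's inequality gives $\gamma(q,x)^2+\gamma(q,y)^2\le1$ for every pre-shape $q$. In the Procrustes case, therefore,

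$$F(q)=3-2\gamma(q,x)^2-\gamma(q,y)^2\;\ge\;2-\gamma(q,x)^2\;\ge\;1=F(x),$$

and $F(q)=1$ forces $[q]=[x]$. The unique full Procrustes mean is singular.

Now let $X$ be a random element of $\Sigma^k_m$ with an arbitrary distribution. Its *population means* are the minimizers of $F(p)=\mathbb E\,h(\gamma(p,X))$. The argument of Section 3 applies again, and it needs no lift of $X$ to the sphere.

**Theorem 4.2.** *Let $[p]$ be a local minimizer of $F$ with $r=\operatorname{rank}p\le m-2$. Then, almost surely,*

$$\operatorname{rank}X\le r\quad\text{or}\quad h'\big(\gamma(p,X)\big)=0 .$$

*In particular, intrinsic and Ziezold population means on $\Sigma^k_m$ are manifold stable. A full Procrustes population mean $[p]$ is regular if $\mathbb P\{X\text{ is regular and }\gamma(p,X)\ne0\}>0$.*

**Proof.** Rotate $p$ so that all rows after the $r$-th vanish. Let $v$ be a matrix with a single non-zero entry, equal to $1$ and lying in one of these rows. For a shape $\sigma$ put

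$$a_v(\sigma)=\max\{\langle v,y\rangle : y\in\sigma\text{ is in optimal position to }p\}.$$

This function is measurable, because $\{a_v\ge s\}$ is the projection to $\Sigma^k_m$ of the compact set $\{y\in S^k_m:\langle p,y\rangle=\gamma(p,y),\ \langle v,y\rangle\ge s\}$.

Negating the row containing the entry of $v$, together with one other row after the $r$-th, is a rotation that fixes $p$ and negates $v$. So $a_v(\sigma)$ is also the maximum of $|\langle v,y\rangle|$ over the same $y$. In particular, $a_v\ge0$.

With $c=\gamma(p,X)$, $a=a_v(X)$ and $p_t=p\cos t+v\sin t$, we obtain as before

$$F(p_t)\;\le\;\mathbb E\,h(c\cos t+a\sin t)\;=\;F(p)+t\,\mathbb E\big(h'(c)\,a\big)+o(t)\qquad(t\downarrow0).$$

The expansion holds by dominated convergence, since $h'$ is bounded. Minimality gives $\mathbb E(h'(c)a)\ge0$. But $h'(c)a\le0$, so $h'(c)a=0$ almost surely.

There are only finitely many $v$. Hence, almost surely, either $h'(c)=0$ or $a_v(X)=0$ for all $v$. In the latter case, any representative of $X$ in optimal position to $p$ vanishes after its $r$-th row, so $\operatorname{rank}X\le r$. The remaining assertions follow from (1). $\square$

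**Corollary 4.3.** *If $X$ is almost surely regular, then every full Procrustes population mean of $X$ is regular.*

**Proof.** By Theorem 4.2, a singular mean $[p]$ would satisfy $\gamma(p,X)=0$ almost surely, so that $F(p)=1$. But $F(q)<1$ for every $[q]$ in the support of $X$. $\square$

## 5 Discussion

Theorem 3.1 is due to Huckemann (2011). So is the observation on which both proofs rest, that a rotation fixing the mean preserves optimal position. What changes here is its use. The original proof moves one data point and compares two systems of equations. We give one entry of all data points the same sign, so that nothing can cancel. This removes the constrained minimization on the sphere, the three separate vector equations, the comparison of two positionings, and the recovery of a data point from its summand.

The principle in the background is also known: a Fréchet function cannot have a concave kink at a minimum. It underlies Le and Barden (2014), and Lytchak and Huckemann (2025) develop it through semiconcavity. We invoke none of these results, since on Kendall's spaces a direction of descent can be read off from the matrices.

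For intrinsic means, the stability assertion of Theorem 4.2 is contained in Van et al. (2025). For unique intrinsic and Ziezold means, the rank assertion appears in Huckemann (2012), under the countability restriction mentioned in Section 2. Yun and Zemel (2025) give a related rank bound for Wasserstein barycenters of covariances. Stability of full Procrustes means for distributions with a density is reported in Huckemann (2011, Section 5), and for $k>m$ it is a special case of Corollary 4.3. Unlike Huckemann (2012) and Van et al. (2025), we have treated only Kendall's shape spaces, which are the setting of the original theorem.
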